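# A Linear Cooldown Makes Langevin Sampling First-Order Accurate Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted Langevin algorithm is often run on log-concave targets whose potential has kinks. For a convex $G$-Lipschitz potential, the known dimension-free guarantee reaches KL divergence $\varepsilon^2$ in $O(G^2R^2/\varepsilon^4)$ steps, where $R$ is the Wasserstein distance from the starting point to the target. It applies to an average of the laws of the iterates. We show that the last iterate needs only $O(G^2R^2/\varepsilon)$ steps if the step sizes are repeatedly cooled linearly to zero. The main estimate is that a sufficiently long cooldown from step size $h$ leaves a $\chi^2$ bias of $O(G^4h^2)$, uniformly in time and dimension. We also prove a matching lower bound for every schedule with steps at most $1/G^2$, once $GR\gtrsim\varepsilon^{-1/2}$. Constant step sizes are polynomially worse: they need $\widetilde\Omega(G^2R^2/\varepsilon^{4/3})$ steps.

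**Keywords:** Langevin algorithm; nonsmooth log-concave sampling; step-size schedule; last-iterate convergence; lower bounds

## 1 Introduction

Many problems in Bayesian learning and private optimization call for a sample from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ with $V$ convex. The simplest gradient-based sampler is the unadjusted Langevin algorithm (ULA),

$$X_k=X_{k-1}-h_k\,b(X_{k-1})+\sqrt{2h_k}\,\xi_k,\qquad k\ge1. \tag{1}$$

Here $b(x)$ is a subgradient of $V$ at $x$, and the $\xi_k$ are independent standard Gaussian vectors. Hinge losses, quantile losses and Laplace priors all produce potentials that are Lipschitz but not differentiable. The recursion can still be run, but the Taylor expansions behind its usual analysis are unavailable. This leaves a basic question:

> *How many steps does ULA need when the potential is only convex and Lipschitz, and which step sizes attain this number?*

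### 1.1 Prior approaches

For smooth, strongly convex potentials, Pedrotti and Whalley (2026) recently showed that the Wasserstein bias of ULA is of first order in the step size, with optimal dependence on the dimension. Their estimate scales with the Lipschitz constant of $\nabla V$, so it gives no bound in the presence of a kink.

For convex $G$-Lipschitz potentials, the closest result is due to Durmus, Majewski and Miasojedow (2019). Let $\mu_k$ be the law of $X_k$. With constant step size $h$, they proved that an average $\bar\mu_N$ of these laws satisfies

$$\mathsf{KL}(\bar\mu_N\|\pi)\lesssim \frac{W_2^2(\mu_0,\pi)}{Nh}+G^2h. \tag{2}$$

Starting from a point at Wasserstein distance $R$ from $\pi$, this reaches $\mathsf{KL}\le\varepsilon^2$ in $O(G^2R^2/\varepsilon^4)$ steps. To our knowledge, $G^2h$ is still the best published dimension-free bound on the discretization error for this class. It forces $h\lesssim\varepsilon^2/G^2$, however well one controls mixing.

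A constant step size also has a real limitation. The law of the last iterate is blurred at scale $\sqrt h$, so it cannot reproduce a kink in the target density. We show that this alone costs about $h^{3/2}$ in KL divergence.

### 1.2 This paper

We analyze the *linear cooldown* of length $n$ and peak $h$:

$$h_k=h\cdot\frac{n+1-k}{n},\qquad k=1,\dots,n. \tag{3}$$

Our contributions are as follows.

- *First-order accuracy.* When $nh\ge1/G^2$, one cooldown has $\chi^2$ bias $O(G^4h^2)$, which is the square of the error term in (2). The constant is universal (Theorem 1).
- *Iteration complexity.* A sequence of cooldowns of doubling length reaches $\mathsf{KL}\le\varepsilon^2$ at its last iterate in $O(G^2R^2/\varepsilon)$ steps. The sequence does not depend on $\varepsilon$ (Theorem 2).
- *Lower bounds.* When $GR\gtrsim\varepsilon^{-1/2}$, no schedule with steps at most $1/G^2$ improves this count by more than a constant factor. No constant step size attains it (Theorem 3).

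**Comparison with corrected samplers.** Proximal samplers with rejection steps can achieve polylogarithmic dependence on $1/\varepsilon$ for nonsmooth potentials, under strong convexity or isoperimetry (Gopi et al., 2022; Fan et al., 2023). They are different algorithms and also use function values. Our results concern the recursion (1), and not the oracle complexity of sampling.

## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

We need only one assumption.

**Assumption 1 (Convex Lipschitz potential).** The function $V:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and $e^{-V}$ is integrable. The map $b$ is a measurable selection of $\partial V$.

We write $\pi(f)=\int f\,d\pi$ and $\chi^2(\mu\|\pi)=\pi\big((d\mu/d\pi-1)^2\big)$. Recall that $2\,\mathsf{TV}^2\le\mathsf{KL}\le\chi^2$. The symbols $c$, $C$ and $\lesssim$ refer to universal constants.

Let $C_P$ be the Poincaré constant of $\pi$. For a starting point $x_0$, let $R$ be any number with
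$$R^2\ge\pi(|x-x_0|^2)=W_2^2(\delta_{x_0},\pi).$$
Then

$$G^{-2}\le \min\{C_P,R^2\}\qquad\text{and}\qquad C_P\lesssim R^2. \tag{4}$$

The first bound follows from integration by parts, which gives $1=\mathrm{Cov}_\pi(x_1,b_1)\le G\sqrt{\mathrm{Var}_\pi(x_1)}$. The second is the theorem that a log-concave measure satisfies $C_P\lesssim\operatorname{tr}\mathrm{Cov}(\pi)$ (Kannan et al., 1995; Bobkov, 1999).

### 2.2 Convergence theory

Our first theorem describes a single cooldown. It is proved in Appendix A.

**Theorem 1 (One cooldown).** *There is a universal $c_0\in(0,1]$ such that the following holds under Assumption 1. If ULA uses the schedule (3) with $G^2h\le c_0$, then*

$$\sqrt{\chi^2(\mu_n\|\pi)}\le\sqrt2\,e^{-nh/(32C_P)}\sqrt{\chi^2(\mu_0\|\pi)}+C\,G^2h\Big(1+(G^2nh)^{-1/4}\Big). \tag{5}$$

To start from a point, we concatenate cooldowns. Fix any $\Lambda\ge C_P$ and use the following cycles:

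- cycle $0$ has length $\lceil G^2R^2/c_0\rceil$ and peak $c_0/G^2$;
- cycle $i\ge1$ has length $2^i\lceil100\,G^2\Lambda/c_0\rceil$ and peak $2^{-i}c_0/G^2$.

**Theorem 2 (Last-iterate complexity).** *Suppose Assumption 1 holds and $X_0=x_0$. At the end of cycle $m$, the law $\mu_N$ of the iterate satisfies $\mathsf{KL}(\mu_N\|\pi)\lesssim4^{-m}$. Hence, for every $\varepsilon\in(0,1)$, ULA reaches $\mathsf{KL}\le\varepsilon^2$ after*

$$N\lesssim G^2R^2+\frac{G^2\Lambda}{\varepsilon}$$

*steps. By (4), one may always take $\Lambda=CR^2$, which gives $N\lesssim G^2R^2/\varepsilon$.*

The proof is in Appendix B. The next theorem, proved in Appendix C, gives the lower bounds.

**Theorem 3 (Lower bounds).** *Let $GR\ge C$. For each statement below there are a potential on $\mathbb R^2$ satisfying Assumption 1 and a starting point with $\pi(|x-x_0|^2)\le R^2$ for which it holds.*

*(i) For every $N\le c(GR)^4$ and all $h_1,\dots,h_N\in(0,1/G^2]$,*
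$$\mathsf{KL}(\mu_N\|\pi)\ge c\min\{1,G^2R^2/N\}^2.$$

*(ii) For every constant step size and every $\varepsilon\le c$, the bound $\mathsf{KL}(\mu_N\|\pi)\le\varepsilon^2$ requires*
$$N\ge \frac{c\,G^2R^2}{\varepsilon^{4/3}\log(1/\varepsilon)}.$$

**Remark 1.** The dimension does not appear in these bounds, although $G$, $R$ and $C_P$ may depend on it. The same is true of (2).

Several consequences are worth recording.

**The optimal rate.** Suppose $\varepsilon\le c$ and $GR\ge C\varepsilon^{-1/2}$. By Theorems 2 and 3(i), the best schedule with steps at most $1/G^2$ has worst-case complexity $\Theta(G^2R^2/\varepsilon)$. The hard potential does not depend on the schedule, so tuning the steps to the target does not help.

**Why decay is needed.** Theorem 3(ii) separates cooldowns from constant steps by a power of $\varepsilon$. In the proof of Theorem 1, the error has an explicit component of size $O(h^{3/4})$ that lives at short length scales. The small final steps remove it. The rest of the error is already $O(h)$.

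**No target accuracy is needed in advance.** The guarantee holds at the end of every cycle of one fixed sequence. A finished run can therefore be refined by appending further cycles.

## 3 Related work

**Langevin algorithms with irregular drift.** Beyond (2), nonsmooth guarantees include the perturbed algorithm of Chatterji et al. (2020) and the Wasserstein bounds of Lehec (2023). The Rényi bounds of Chewi et al. (2025) require a Hölder continuous gradient, and the ULA bounds of Altschuler and Chewi (2024) require a Lipschitz one. Bravo et al. (2025) study mixing of the nonsmooth chain toward its own stationary law. Our Lemma 4 uses their shifted coupling, which builds on Arnaudon et al. (2006) and Altschuler and Talwar (2023).

In numerical analysis, Bencheikh and Jourdain (2022) obtain order $1/2$ in total variation for bounded drift, and nearly order $1$ under conditions on its divergence. Their constants depend on the dimension and the time horizon. The exponent $3/4$ also appears in pathwise approximation with discontinuous drift (Dareiotis et al., 2023). Our one-step analysis starts from the weak-error representation of Talay and Tubaro (1990).

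**Decaying step sizes.** Decreasing steps for ULA with smooth potentials are classical; see Durmus and Moulines (2017). In convex optimization, Jain et al. (2021) showed that a terminal decay removes a harmonic sum from last-iterate bounds. Linear decay has the same effect (Zamani and Glineur, 2023; Defazio et al., 2023; Ma and Chen, 2026). We use this summability in (16). Cycles of doubling length were used by Loshchilov and Hutter (2017).

## 4 Conclusion

With a linear cooldown, ULA is first-order accurate for every convex Lipschitz potential, and it reaches KL divergence $\varepsilon^2$ in $O(G^2R^2/\varepsilon)$ steps. This count is optimal in the range covered by Theorem 3(i).

Our lower bound does not cover steps longer than $1/G^2$, or accuracies below the order of $(GR)^{-2}$. Our upper bound uses exact, bounded subgradients. Extensions to stochastic subgradients, to constraints, and to sums of a smooth and a Lipschitz potential remain open.

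## A Convergence analysis (proof of Theorem 1)

Rescaling $x\mapsto Gx$ and $h\mapsto G^2h$, we assume $G=1$. Norms and inner products are those of $L^2(\pi)$. Let
$$Q_hu(x)=\mathbb E\,u\big(x-hb(x)+\sqrt{2h}\,\xi\big).$$
The adjoint $Q_h^*$ updates densities relative to $\pi$. Put $T^*=Q_{h_n}^*\cdots Q_{h_1}^*$. By linearity, Theorem 1 follows from the two estimates

$$\|T^*v\|\le\sqrt2\,e^{-nh/(32C_P)}\|v\|\quad\text{whenever }\pi(v)=0, \tag{6}$$

$$\|T^*1-1\|\lesssim h+h^{3/4}n^{-1/4}. \tag{7}$$

The proof has two parts.

- **Part I: the error of one step (Lemma 2).** One step of ULA differs from the Langevin diffusion by an operator that is small relative to the generator. We also isolate the leading error made when the step starts from $\pi$.
- **Part II: stability along the cooldown (Lemma 3).** An energy estimate shows that such errors accumulate with no loss in $n$ or $C_P$.

It suffices to treat smooth $V$ whose derivatives of every order $\ge1$ are bounded. To see this, let $V_\sigma=V*\mathcal N(0,\sigma^2I)$. This potential has the stated regularity and is convex and $1$-Lipschitz. As $\sigma\to0$, we have $V_\sigma\to V$ uniformly and $\nabla V_\sigma\to b$ almost everywhere. Thus $\pi_\sigma/\pi\to1$ uniformly, and the Poincaré constants converge. The transition kernels converge in total variation at almost every starting point, so the image of any absolutely continuous signed measure converges in $L^1$. Fatou's lemma then passes (6) and (7) to the limit.

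### A.1 Preliminaries

Let $H=\nabla^2V\succeq0$, let $A=-\Delta+b\cdot\nabla$, and let $P_t=e^{-tA}$. These operators act on vector fields coordinatewise. Let $Y$ be the stationary diffusion $dY_t=-b(Y_t)\,dt+\sqrt2\,dB_t$.

We use the following standard facts (Bakry et al., 2014). The operator $A$ is self-adjoint and nonnegative, with $\langle u,Av\rangle=\pi(\nabla u\cdot\nabla v)$. The space $C_b^\infty$ is a core preserved by $P_t$. By spectral calculus,
$$\|A^{1/2}P_t\|\le\frac1{2\sqrt t},\qquad\|AP_t\|\le\frac1t.$$
Convexity gives $|\nabla P_tV|\le1$.

For a vector field $w$, define
$$\mathcal E(w)=\pi(|\nabla w|_F^2)+\pi(w\cdot Hw).$$
The commutation rule $\nabla Au=A\nabla u+H\nabla u$ and integration by parts give

$$\mathcal E(\nabla u)=\|Au\|^2,\qquad \pi(\operatorname{tr}H)=\pi(|b|^2)\le1. \tag{8}$$

The next lemma takes the place of a smoothness assumption.

**Lemma 1.** *For every vector field $w\in C_b^\infty$ and $0<t\le1$,*

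$$\mathbb E\big[\big((b(Y_t)-b(Y_0))\cdot w(Y_t)\big)^2\big]\lesssim\sqrt t\,\mathcal E(w),\qquad \mathbb E|b(Y_t)-b(Y_0)|^2\lesssim\sqrt t. \tag{9}$$

*For every $t>0$, and for $u\in C_b^\infty$ or $u=V$,*

$$\pi\big(\nabla u\cdot(I-P_t)b\big)=\langle Au,(I-P_t)V\rangle-\int_0^t\pi\big(\nabla P_{t-r}u\cdot HP_rb\big)\,dr. \tag{10}$$

*Finally, $\|A^2P_tV\|\lesssim t^{-5/4}$ for every $t>0$.*

#### A.1.1 Proof of Lemma 1

**Step 1: bounding the Hessian term.** For $\varphi\in C_b^\infty$, we have $H\nabla\varphi=\nabla(b\cdot\nabla\varphi)-\nabla^2\varphi\,b$. Using $|b|\le1$ and (8),

$$\pi(\nabla\varphi\cdot H\nabla\varphi)=\langle A\varphi,b\cdot\nabla\varphi\rangle-\pi(b\cdot\nabla^2\varphi\,\nabla\varphi)\le2\|\nabla\varphi\|\,\|A\varphi\|. \tag{11}$$

**Step 2: proof of (9).** Put $g=b\cdot w$, $a(r)=\|\nabla P_rg\|^2$ and $\varphi=P_{2r}g$. Then
$$\|\nabla\varphi\|\le\sqrt{a(r)},\qquad\|A\varphi\|\le\tfrac12\sqrt{a(r)/r}.$$
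Since $\nabla g=Hw+(\nabla w)^\top b$, Cauchy–Schwarz and (11) yield

$$a(r)=\pi(\nabla g\cdot\nabla\varphi)\le\mathcal E(w)^{1/2}\Big(\pi(\nabla\varphi\cdot H\nabla\varphi)+\|\nabla\varphi\|^2\Big)^{1/2}\le\Big(\mathcal E(w)\,a(r)\,(r^{-1/2}+1)\Big)^{1/2}.$$

Hence $a(r)\le2r^{-1/2}\mathcal E(w)$ for $r\le1$, and

$$\mathbb E\big(g(Y_t)-g(Y_0)\big)^2=2\langle g,(I-P_t)g\rangle=2\int_0^ta(r/2)\,dr\lesssim\sqrt t\,\mathcal E(w).$$

Now write
$$(b(Y_t)-b(Y_0))\cdot w(Y_t)=g(Y_t)-g(Y_0)-b(Y_0)\cdot\big(w(Y_t)-w(Y_0)\big).$$
The last term has second moment at most $2t\,\pi(|\nabla w|_F^2)$. This proves the first bound in (9). For the second, take $w$ to be each constant coordinate vector, sum, and use $\pi(\operatorname{tr}H)\le1$.

**Step 3: proof of (10).** By the commutation rule and self-adjointness,
$$\frac{d}{dr}\,\pi(\nabla P_{t-r}u\cdot P_rb)=\pi(\nabla P_{t-r}u\cdot HP_rb).$$
Integrate over $[0,t]$, and use $\pi(\nabla P_su\cdot b)=\langle Au,P_sV\rangle$ at $s=0$ and $s=t$.

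**Step 4: regularity of $V$.** Take $u=V$ in (10). The integrand is at most $\pi(\operatorname{tr}H)\le1$ in absolute value. The left side equals $\frac12\mathbb E|b(Y_t)-b(Y_0)|^2$. Therefore
$$\langle AV,(I-P_t)V\rangle\lesssim\sqrt t$$
for $t\le1$. The same bound holds for $t\ge1$, because the left side is at most $\|b\|^2\le1$. Since $x^3e^{-2x}\lesssim1-e^{-x}$ for $x\ge0$, spectral calculus gives
$$\|A^2P_tV\|^2\lesssim t^{-3}\langle AV,(I-P_t)V\rangle\lesssim t^{-5/2}.\qquad\square$$

### A.2 Proof of Part I

For $0<h\le1$, define

$$E_h=Q_h-P_h,\qquad D_h=hA(I+hA)^{-1},\qquad \gamma_h=\int_0^htA^2P_tV\,dt.$$

By Lemma 1, for every $s\ge0$,

$$\|P_s\gamma_h\|\lesssim\int_0^ht(s+t)^{-5/4}\,dt\lesssim h^2(s+h)^{-5/4}. \tag{12}$$

**Lemma 2.** *For each $f\in L^2(\pi)$ there is a function $\beta$ with*
$$E_h^*f=D_h\beta,\qquad\|\beta\|\lesssim h^{1/4}\|f\|.$$
*There is also a function $\beta'$ with*
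$$E_h^*1=\gamma_h+D_h\beta',\qquad\|\beta'\|\lesssim h.$$

#### A.2.1 Proof of Lemma 2

**Step 1: change of measure.** Let $\theta_t=(b(Y_t)-b(Y_0))/\sqrt2$, and let $\rho_t$ be the stochastic exponential of $\int_0^t\theta_r\cdot dB_r$. By Girsanov's theorem, reweighting by $\rho$ replaces the drift of $Y$ by the frozen drift $-b(Y_0)$. Since $|\theta_t|^2\le2$, we have $\mathbb E[\rho_t^2\mid Y_0]\le e^{2t}$. Itô's isometry and (9) then give, for $t\le1$,

$$\mathbb E(\rho_t-1)^2=\int_0^t\mathbb E\big[\rho_r^2|\theta_r|^2\big]dr\le\int_0^t\Big(2\,\mathbb E|\theta_r|^2+4(e^{2r}-1)\Big)dr\lesssim t^{3/2}. \tag{13}$$

Fix $u\in C_b^\infty$, and set
$$Z_t=(b(Y_t)-b(Y_0))\cdot\nabla P_{h-t}u(Y_t).$$
Applying Itô's formula to $P_{h-t}u$ along the process with frozen drift, we obtain

$$E_hu(Y_0)=\mathbb E\big[(\rho_h-1)u(Y_h)\mid Y_0\big]=\int_0^h\mathbb E[\rho_tZ_t\mid Y_0]\,dt. \tag{14}$$

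By (8), (9) and $|b|\le1$,

$$(\mathbb EZ_t^2)^{1/2}\lesssim\min\big\{t^{1/4}\|Au\|,\ (h-t)^{-1/2}\|u\|\big\}. \tag{15}$$

**Step 2: a general starting density.** Apply conditional Cauchy–Schwarz to the two expressions in (14). This gives
$$\|E_hu\|\lesssim\min\big\{h^{1/2}\|u\|,\ h^{5/4}\|Au\|\big\}\le h^{1/4}\min\{\|u\|,h\|Au\|\}.$$

**Step 3: the starting density $1$.** By reversibility, $\mathbb EZ_t=\pi\big(\nabla P_{h-t}u\cdot(I-P_t)b\big)$. Spectral calculus also gives
$$\int_0^hAP_{h-t}(I-P_t)V\,dt=(I-P_h-hAP_h)V=\gamma_h.$$
Average (14) and apply (10) to $P_{h-t}u$. We obtain

$$\langle E_h^*1-\gamma_h,u\rangle=\int_0^h\mathbb E[(\rho_t-1)Z_t]\,dt-\int_0^h(h-r)\,\pi(\nabla P_{h-r}u\cdot HP_rb)\,dr.$$

By (13) and (15), the first integral is $O(\min\{h^2\|Au\|,h^{5/4}\|u\|\})$. For the second, Cauchy–Schwarz, (8) and $|P_rb|\le1$ give
$$\big|\pi(\nabla P_{h-r}u\cdot HP_rb)\big|\le\|AP_{h-r}u\|\le\min\Big\{\|Au\|,\frac{\|u\|}{h-r}\Big\}.$$
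Consequently,
$$|\langle E_h^*1-\gamma_h,u\rangle|\lesssim h\min\{\|u\|,h\|Au\|\}.$$

**Step 4: conclusion.** By density, the bounds in terms of $\|u\|$ extend to $L^2(\pi)$, and those in terms of $\|Au\|$ extend to the domain of $A$.

Any $u\in L^2(\pi)$ splits as $u=u_1+D_hu$, where $u_1=(I+hA)^{-1}u$ satisfies $hAu_1=D_hu$. Apply the $\|A\cdot\|$ bounds to $u_1$ and the $\|\cdot\|$ bounds to $D_hu$. This gives
$$|\langle E_h^*f,u\rangle|\lesssim h^{1/4}\|f\|\,\|D_hu\|,\qquad|\langle E_h^*1-\gamma_h,u\rangle|\lesssim h\,\|D_hu\|.$$
Both pairings therefore define bounded linear functionals of $D_hu$. The Riesz representation theorem supplies $\beta$ and $\beta'$. $\square$

### A.3 Proof of Part II

We return to the schedule (3). Let $s_k=h_k+\dots+h_n$ be the remaining time, with $h_{n+1}=s_{n+1}=0$. Writing $j=n+1-k$, we have $h_k=hj/n$ and $h_k/s_k=2/(j+1)$. Hence

$$\sum_{k=1}^n\sqrt{h_k}\,\frac{h_k}{s_k}\le4\sqrt h,\qquad\sum_{k=1}^n\frac{h_k^2}{s_k}\le2h. \tag{16}$$

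With constant steps, both sums would carry a factor $\log n$.

**Lemma 3.** *Let $\pi(v_0)=0$ and $v_k=P_{h_k}v_{k-1}+D_{h_k}\beta_k$, where*
$$\|\beta_k\|^2\le K\sqrt{h_k}\,\|v_{k-1}\|^2+\sigma_k,\qquad \sigma_k\ge0.$$
*If $h\le1$ and $16K\sqrt h\le\log2$, then*

$$\|v_n\|^2\le2e^{-nh/(16C_P)}\|v_0\|^2+8\sum_{k=1}^n\frac{h_k}{s_k}\sigma_k.$$

#### A.3.1 Proof of Lemma 3

Define
$$m_k(\lambda)=\frac{1+h_{k+1}\lambda}{1+s_{k+1}\lambda}\le1,\qquad\Phi_k=\langle v_k,m_k(A)v_k\rangle.$$
Then $\Phi_0\le\|v_0\|^2$ and $\Phi_n=\|v_n\|^2$.

By the spectral theorem, we may regard $A$ as multiplication by $\lambda\ge0$. Fix $k$, and put $x=h_k\lambda$ and $t=x/(1+x)$. We claim that

$$e^{-2x}m_k\le(1-t)m_{k-1},\qquad t\,m_k\le\frac{2h_k}{s_k},\qquad1\le m_{k-1}+\frac{s_k}{h_k}\,t\,m_{k-1}. \tag{17}$$

The first follows from $m_k\le(1+x)m_{k-1}$ and $e^{-2x}\le(1+x)^{-2}$. The second follows from $t\,m_k\le\min\{1,h_k/s_{k+1}\}$. The third follows from $t\,m_{k-1}=h_k\lambda/(1+s_k\lambda)$.

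For scalars $v$ and $\beta$, we have
$$|e^{-x}v+t\beta|^2\le\frac{e^{-2x}|v|^2}{1-t/2}+2t|\beta|^2,\qquad\frac{1-t}{1-t/2}\le1-\frac t2.$$
Multiply the first inequality by $m_k$ and use the first two bounds in (17). With $J_k=\langle v_{k-1},D_{h_k}m_{k-1}(A)v_{k-1}\rangle$, this gives

$$\Phi_k\le\Phi_{k-1}-\tfrac12J_k+\frac{4h_k}{s_k}\|\beta_k\|^2.$$

The third bound in (17) gives $\|v_{k-1}\|^2\le\Phi_{k-1}+(s_k/h_k)J_k$. Since $4K\sqrt h\le1/4$, it follows that

$$\Phi_k\le\Big(1+4K\sqrt{h_k}\,\frac{h_k}{s_k}\Big)\Phi_{k-1}-\tfrac14J_k+\frac{4h_k}{s_k}\sigma_k.$$

Every $v_k$ has mean zero, so its spectral measure is supported on $\lambda\ge1/C_P$. Also $h_k\le1\le C_P$ by (4). Hence
$$J_k\ge\frac{h_k}{C_P+h_k}\Phi_{k-1}\ge\frac{h_k}{2C_P}\Phi_{k-1},$$
and so

$$\Phi_k\le\exp\Big(4K\sqrt{h_k}\,\frac{h_k}{s_k}-\frac{h_k}{8C_P}\Big)\Phi_{k-1}+\frac{4h_k}{s_k}\sigma_k.$$

By (16), the positive terms in the exponents sum to at most $\log2$. Iterating, and using $\sum_kh_k\ge nh/2$, proves the lemma. $\square$

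### A.4 Proof of Theorem 1

For (6), let $v_0=v$ and $v_k=Q_{h_k}^*v_{k-1}$. By Lemma 2, this sequence satisfies the hypotheses of Lemma 3 with a universal $K$ and $\sigma_k=0$, provided $c_0$ is small enough.

For (7), let $f_k=Q_{h_k}^*\cdots Q_{h_1}^*1$. Define the leading error by
$$\ell_0=0,\qquad\ell_k=P_{h_k}\ell_{k-1}+\gamma_{h_k}.$$
The steps form a decreasing arithmetic progression, so $h_i+\dots+h_k\ge(k-i+1)h_i/2$. Thus (12) gives

$$\|\ell_k\|\lesssim\sum_{i\le k}h_i^{3/4}(k-i+1)^{-5/4}\lesssim h^{3/4}.$$

At the end of the cooldown, the same sum is smaller:

$$\|\ell_n\|\lesssim\sum_{j=1}^n(hj/n)^{3/4}j^{-5/4}\lesssim h^{3/4}n^{-1/4}. \tag{18}$$

The remainder $v_k=f_k-1-\ell_k$ starts at zero and satisfies
$$v_k=P_{h_k}v_{k-1}+E_{h_k}^*(v_{k-1}+\ell_{k-1})+\big(E_{h_k}^*1-\gamma_{h_k}\big).$$
By Lemma 2, it meets the hypotheses of Lemma 3 with a universal $K$ and
$$\sigma_k\lesssim\sqrt{h_k}\,\|\ell_{k-1}\|^2+h_k^2\lesssim h^{3/2}\sqrt{h_k}.$$
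Lemma 3 and (16) give $\|v_n\|^2\lesssim h^2$. Together with (18), this proves (7). $\square$

## B Starting from a point (proof of Theorem 2)

Again let $G=1$. We first show that cycle $0$ produces a warm start.

**Lemma 4.** *The density $f$ relative to $\pi$ at the end of cycle $0$ satisfies $\|f\|_{L^{4/3}(\pi)}\lesssim1$.*

### B.1 Proof of Lemma 4

Let $T$ be the transition operator of cycle $0$. Its total time is $s_1\ge R^2/2$. Fix $y$ with $|y-x_0|^2\le2R^2$. Alongside the chain $X$ started at $x_0$, define $X_0'=y$ and

$$\Delta_k=X_{k-1}-X_{k-1}'-h_k\big(b(X_{k-1})-b(X_{k-1}')\big),\qquad a_k=\sqrt{h_k/2}\;\frac{\Delta_k}{s_k},$$

$$X_k'=X_{k-1}'-h_kb(X_{k-1}')+\sqrt{2h_k}\,(\xi_k+a_k).$$

Then $X_k-X_k'=(s_{k+1}/s_k)\Delta_k$, so $X_n=X_n'$. Monotonicity of $b$ gives $|\Delta_k|^2\le|X_{k-1}-X_{k-1}'|^2+4h_k^2$. By induction,
$$\frac{|\Delta_k|^2}{s_k^2}\le\frac{|x_0-y|^2}{s_1^2}+4\sum_{i\le k}\frac{h_i^2}{s_i^2}.$$
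Summing with weights $h_k/2$ and using (16),

$$\sum_k|a_k|^2\le\frac{|x_0-y|^2}{2s_1}+2\sum_i\frac{h_i^2}{s_i}\le6.$$

Let $M=\exp\big(-\sum_ka_k\cdot\xi_k-\frac12\sum_k|a_k|^2\big)$. Each $a_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. After reweighting by $M$, the process $X'$ is therefore ULA started at $y$. Moreover, $\mathbb EM^{-1}\le e^6$. Cauchy–Schwarz gives
$$(T\varphi(x_0))^2\le\mathbb E[M^{-1}]\;\mathbb E\big[M\varphi(X_n')^2\big]\le e^6\,T(\varphi^2)(y).$$

By Markov's inequality, the admissible $y$ have $\pi$-measure at least $1/2$. Integrating over them and using (7),
$$\pi(f\varphi)^2\le2e^6\langle T^*1,\varphi^2\rangle\lesssim\|\varphi\|_{L^4(\pi)}^2.$$
The claim follows by duality. $\square$

### B.2 Proof of Theorem 2

Let $S_m$ be the map on densities induced by cycles $1,\dots,m$. The final density is $1+u_m+w_m$, where
$$u_m=S_m1-1,\qquad w_m=S_m(f-1).$$

Each of these cycles has $nh\ge100\,C_P\ge1$. By (6), it contracts mean-zero functions in $L^2(\pi)$ by a factor $\sqrt2e^{-100/32}<1/8$. By (7),
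$$\|u_m\|\le\tfrac18\|u_{m-1}\|+C2^{-m},$$
so $\|u_m\|\lesssim2^{-m}$.

The map $g\mapsto S_m(g-\pi(g))$ has norm at most $2$ on $L^1(\pi)$ and at most $8^{-m}$ on $L^2(\pi)$. The Riesz–Thorin theorem and Lemma 4 give $\|w_m\|_{L^{4/3}(\pi)}\lesssim8^{-m/2}$.

For $z\ge-1$, we have $(1+z)\log(1+z)-z\lesssim\min\{z^2,|z|^{4/3}\}$. Apply this at $z=u_m+w_m$, using the first bound where $|w_m|\le|u_m|$ and the second elsewhere. We obtain
$$\mathsf{KL}(\mu_N\|\pi)\lesssim\pi(u_m^2)+\pi(|w_m|^{4/3})\lesssim4^{-m}.$$
By (4), the number of steps is $N\lesssim R^2+2^m\Lambda$. $\square$

## C Lower bounds (proof of Theorem 3)

Let $\mathsf H^2=\int(\sqrt\mu-\sqrt\pi)^2$, which is at most $\mathsf{KL}(\mu\|\pi)$. Factoring $\mu-\pi$ and applying Cauchy–Schwarz gives

$$|\mu(\varphi)-\pi(\varphi)|\le\min\Big\{\mathsf H\sqrt{2\mu(\varphi^2)+2\pi(\varphi^2)},\ \ 2\mathsf H\sqrt{\pi(\varphi^2)}+\mathsf H^2\|\varphi\|_\infty\Big\}. \tag{19}$$

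### C.1 Arbitrary schedules

The example is a convex Lipschitz variant of the funnel of Neal (2003). A slow coordinate controls the width of a fast one. Discretization widens the fast coordinate, and this pushes the slow one off center. We measure the push with a perturbed test function, as in averaging theory.

By scaling, assume $G=4$, so that all steps are at most $1$. Let $r$ be large, and put $\lambda=r^{-2}$.

**Step 1: the potential.** We will choose universal constants $M$, $K\ge1$ and $\kappa$, in this order.

Fix a smooth, compactly supported function $p$ with $p(t)=t$ on $[-1,1]$, and set $q(y)=\int_0^yKp(t/K)\,dt$. Then $q$ is bounded and $q''=1$ on $[-K,K]$. Uniformly in $K$, we have $|q''|\lesssim1$ and $|q'''|+|q''''|\lesssim1/K$.

Let $\vartheta$ be smooth and compactly supported, with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-M,M]$. Let $S(z,y)$ be the flow of the vector field $q'$, started at $y$ and evaluated at time $-\kappa\int_0^z\vartheta$. Subscripts $y$ and $z$ denote partial derivatives. Define

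$$W=|S|+\sqrt{1+S^2}-\log S_y,\qquad V(x,y)=U(x/r)+W(x/r,y),$$

where $U'(z)$ is $z$ clipped to $[-r,r]$. The flow identity $S_z=-\kappa\vartheta q'S_y$ yields, for $y\ne0$,

$$W_z=\kappa\vartheta(z)\big(q''(y)-W_y\,q'(y)\big). \tag{20}$$

Since $q'(0)=0$, the function $S$ has the sign of $y$. On each half-plane $\pm y\ge0$, the difference $W-|y|-\sqrt{1+y^2}$ tends to zero in $C^2$ as $\kappa\to0$. It vanishes outside a bounded range of $y$. Its $z$-derivatives vanish outside the support of $\vartheta$, and $U''=1$ on that support when $r$ is large.

For small $\kappa$, therefore, $U+W$ has a positive semidefinite Hessian on both half-planes. Its $y$-derivative jumps upward across $y=0$, so it is convex. We may also ensure that

$$\tfrac12\le\operatorname{sign}(y)\,W_y\le3,\qquad|W_z|\le1. \tag{21}$$

Thus $V$ is convex and $4$-Lipschitz.

The substitution $y\mapsto S$ shows that $z=x/r$ has marginal proportional to $e^{-U}$ under $\pi$. Hence $\pi(z)=0$ and $\pi(z^2)\lesssim1$. By (21), also $\pi(y^2)\lesssim1$. Start at $(z,y)=(1,1)$. The mean squared distance to $\pi$ is $O(r^2)$, so we may take $r=cR$.

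**Step 2: moments.** A step of size $h$ has the form
$$z'=z-\lambda h(U'+W_z)+\sqrt{2\lambda h}\,\xi,\qquad y'=y-hW_y+\sqrt{2h}\,\tilde\xi.$$
We use the identity $\mathbb E\cosh(u+\sqrt{2\eta}\,\xi)=e^\eta\cosh u$ together with (21).

Put $\eta=\lambda h$, and note that $\eta(U'+W_z)^2\le4$. For $|z|\ge11$,
$$\mathbb E\cosh z'\le e^\eta(1+4\eta-9\eta)\cosh z\le e^{-4\eta}\cosh z.$$
Put $a=1/40$. When $|\tanh(ay)|\ge0.9$,
$$\mathbb E\cosh(ay')\le e^{a^2h}(1+9a^2h-0.45ah)\cosh(ay)\le e^{-ah/5}\cosh(ay).$$
On the remaining bounded ranges, these expectations increase by at most $C\eta$ and $Ch$, respectively. By induction,

$$\sup_k\mathbb E\big[\cosh z_k+\cosh(y_k/40)\big]\le C, \tag{22}$$

where $C$ does not depend on $M$, $K$ or $\kappa$. Choose $M$ so that $\mathbb P(|z_k|\le M)\ge1/2$ for all $k$.

**Step 3: the bias of one step.** Conditional on $(z,y)$, Taylor's theorem gives
$$\mathbb Eq(y')=q+h(q''-W_yq')+h^2m,\qquad m=\tfrac12W_y^2q''+O(1/K).$$
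By (21) and (22), we can choose $K$ so that at every step

$$\mathbb E[\vartheta(z)m]\ge\tfrac18\,\mathbb P(|z|\le M,\ |y|\le K)-C\,\mathbb P(|y|>K)-\frac CK\ge\frac1{32}.$$

Now fix $\kappa$ as in Step 1, and let
$$F(z,y)=z+\lambda\kappa\,\vartheta(z)q(y).$$
Given $(z,y)$, the variables $z'$ and $y'$ are independent. Also $\mathbb E\vartheta(z')=\vartheta(z)+O(\lambda h)$, because $\vartheta$ has compact support and $|U'+W_z|\le|z|+1$. By (20), the terms containing $q''-W_yq'$ cancel, leaving
$$\mathbb E[F(z',y')\mid z,y]=F-\lambda hU'(z)+\lambda\kappa h^2\vartheta(z)m+O(\lambda^2h).$$

We have $F=z+O(\lambda)$, and (22) gives $\mathbb E|U'(z_k)-z_k|\lesssim e^{-r}\lesssim\lambda$. For a suitable constant $C$, the sequence $g_k=\mathbb EF(z_k,y_k)+C\lambda$ therefore satisfies

$$g_0\ge\tfrac12,\qquad g_k\ge(1-\lambda h_k)g_{k-1}+\frac{\kappa}{32}\lambda h_k^2. \tag{23}$$

**Step 4: summation.** We use $1-\lambda h_k\ge e^{-2\lambda h_k}$. If $\sum_kh_k\le1/\lambda$, then (23) gives $g_N\ge e^{-2}/2$.

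Otherwise, some final segment of the schedule has total time in $[1/\lambda,2/\lambda]$. On that segment, $\sum h_k^2\ge1/(\lambda^2N)$ by Cauchy–Schwarz. Then (23) gives $g_N\gtrsim1/(\lambda N)$.

In both cases,
$$\mathbb Ez_N\ge c\min\{1,r^2/N\}-C/r^2.$$
When $r$ is large and $N\le cr^4$, the last term is at most half of the first. Applying (19) with $\varphi=z$, together with (22), proves part (i). $\square$

### C.2 Constant step sizes

By scaling, assume $G=2$. Take $V(x,y)=|x|/r+|y|$ with $r=R/2\ge1$, and start at the origin. Suppose that $\mathsf{KL}(\mu_N\|\pi)\le\varepsilon^2$ with constant step size $h$.

Let $\eta=\min\{h,c\}$ for a small constant $c$, and let $\omega^2=2\log(1/\eta)/\eta$. Fix a smooth, even, nonzero function $\psi\ge0$ supported on $1\le|t|\le2$. Define
$$\varphi(y)=\int\psi(t)e^{it\omega y}\,dt.$$
The Laplace distribution has characteristic function $(1+t^2)^{-1}$ and a bounded density. Hence
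$$\pi(\varphi)\gtrsim\omega^{-2},\qquad\pi(\varphi^2)\lesssim\omega^{-1},\qquad\|\varphi\|_\infty\lesssim1.$$
The Gaussian noise in the last step gives $|\mu_N(\varphi)|\lesssim e^{-\eta\omega^2}=\eta^2$, which is negligible compared with $\omega^{-2}$.

By (19), $\omega^{-2}\lesssim\mathsf H\,\omega^{-1/2}+\mathsf H^2$. Therefore
$$\varepsilon^2\ge\mathsf H^2\gtrsim\omega^{-3}\asymp\Big(\frac{\eta}{\log(1/\eta)}\Big)^{3/2}.$$
For small $\varepsilon$, this forces $h\lesssim\varepsilon^{4/3}\log(1/\varepsilon)$.

On the other hand, $\pi(|x|\ge r/2)=e^{-1/2}$, so Pinsker's inequality gives $\mathbb E|x_N|\ge r/4$. Since $\mathbb E|x_N|\le Nh/r+\sqrt{2Nh}$, we must have $Nh\gtrsim r^2$. Combining the two bounds proves part (ii). $\square$

## References

Altschuler, J. M. and Chewi, S. (2024). Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.

Altschuler, J. M. and Talwar, K. (2023). Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*.

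Arnaudon, M., Thalmaier, A., and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bencheikh, O. and Jourdain, B. (2022). Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM Journal on Numerical Analysis*.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*.

Bravo, M., Flores-Mella, J. P., and Guzmán, C. (2025). Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv preprint.

Chatterji, N., Diakonikolas, J., Jordan, M. I., and Bartlett, P. (2020). Langevin Monte Carlo without smoothness. *AISTATS*.

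Chewi, S., Erdogdu, M. A., Li, M., Shen, R., and Zhang, M. S. (2025). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *Foundations of Computational Mathematics*.

Dareiotis, K., Gerencsér, M., and Lê, K. (2023). Quantifying a convergence theorem of Gyöngy and Krylov. *Annals of Applied Probability*.

Defazio, A., Cutkosky, A., Mehta, H., and Mishchenko, K. (2023). Optimal linear decay learning rate schedules and further refinements. arXiv preprint.

Durmus, A., Majewski, S., and Miasojedow, B. (2019). Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*.

Durmus, A. and Moulines, É. (2017). Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Annals of Applied Probability*.

Fan, J., Yuan, B., and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *COLT*.

Gopi, S., Lee, Y. T., and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.

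Jain, P., Nagaraj, D., and Netrapalli, P. (2021). Making the last iterate of SGD information theoretically optimal. *SIAM Journal on Optimization*.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*.

Lehec, J. (2023). The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Annals of Applied Probability*.

Loshchilov, I. and Hutter, F. (2017). SGDR: Stochastic gradient descent with warm restarts. *ICLR*.

Ma, J. and Chen, Y. (2026). WSqD: A horizon-free learning rate schedule for large model training. arXiv:2607.10959.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics*.

Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*.

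Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv preprint.
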